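# Submonotone Subdifferentials and Equi-semismooth Families of Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spingarn showed that the locally Lipschitz functions on $\mathbb R^n$ with strictly submonotone Clarke subdifferential are, locally, the maxima of compact families of $C^1$ functions. Burke and Qi studied the larger class of functions having a submonotone and weak directionally closed (WDC) subdifferential, and characterized it by semismoothness and regularity. In this article a representation theorem is proved for the larger class. Every locally Lipschitz $f\colon\mathbb R^n\to\mathbb R$ is written as $f(x)=\max_{s\in S}F(x)(s)$, with $S$ compact and $F\colon\mathbb R^n\to C(S)$ locally Lipschitz. The map $F$ is radially strictly differentiable exactly where the Michel–Penot subdifferential of $f$ is WDC and submonotone. It is strictly differentiable exactly where the Clarke subdifferential is strictly submonotone. This adds a third equivalent condition to the Burke–Qi theorem for every lower extremal subdifferential contained in that of Clarke.

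## 1. INTRODUCTION

Many nonsmooth functions in optimization are pointwise maxima or, more generally, compositions of a convex function with a differentiable map. It is natural to ask when this structure can be recognized from a subdifferential. The model result is due to Spingarn [15].

THEOREM 1 (Spingarn). *Let $f\colon\mathbb R^n\to\mathbb R$ be locally Lipschitz.*

(a) *Its Clarke subdifferential is submonotone if and only if $f$ is semismooth and regular.*

(b) *Its Clarke subdifferential is strictly submonotone if and only if $f$ is lower-$C^1$, that is, locally $f=\max_{s\in S}g(\cdot,s)$ with $S$ compact and $g,\nabla_xg$ jointly continuous.*

Burke and Qi [2, Theorem 8] carried part (a) over to subdifferentials whose graphs need not be closed.

THEOREM 2 (Burke and Qi). *Let $\partial$ be a symmetric, weakly additive, lower extremal subdifferential, and let $f$ be locally Lipschitz with $\operatorname{dom}\partial f=\mathbb R^n$. Then $\partial f$ is WDC and submonotone at $z$ if and only if $f$ is $\partial$-semismooth and $\partial$-regular at $z$.*

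The two parts of Theorem 1 have developed separately. The relations among semismoothness, regularity, and subdifferentials have been studied in greater generality by Correa and Jofré [4], Georgiev [8], Ngai and Penot [12], and Lassonde [9]. Representations of type (b) have been obtained or refined by Rockafellar [14], Daniilidis and Georgiev [5], Daniilidis and Malick [6], and Duda and Zajíček [7]. On $\mathbb R^n$ these representations concern lower-$C^1$ functions and their subclasses. We know of none for the functions of Theorem 2, or even for those of Theorem 1(a).

We provide such a representation. Every locally Lipschitz $f$ on $\mathbb R^n$ is the supremum of a locally equi-Lipschitz family of $C^\infty$ functions $g$ that satisfies

$$\sup_g|\langle\nabla g(y)-\nabla g(z),y-z\rangle|=o(|y-z|)\qquad(y\to z)$$

at every point $z$ where the equivalent conditions of Theorem 2 hold. One family serves all these points at once, and nothing is assumed at the other points. For the Michel–Penot subdifferential the estimate is also sufficient.

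For a lower-$C^1$ function, suitable minorants are obtained locally by subtracting one radial correction from the tangent affine functions. This requires a modulus that is uniform in the base point, and no such modulus exists here. A minorant that comes close to $f$ at $x$ may have to bend on a scale much smaller than $|x-z|$. It must do so with almost no change in its derivative along $x-z$, for all relevant $z$ simultaneously. We achieve this with cutoff functions that inherit the approximate translation invariances of $f$.

Section 2 contains the definitions and the elementary half of the characterization. In Section 3 the main result, Theorem 7, is deduced from a theorem on smooth minorants. It contains both Theorems 1 and 2. The minorants are constructed in Section 4 and estimated in Section 5.

## 2. BASIC NOTIONS

We follow the terminology of [2]. Let $\mathscr L$ be the space of locally Lipschitz functions on $\mathbb R^n$, let $B$ be the closed unit ball, and let $\psi^*(\cdot\mid C)$ be the support function of a set $C$. A *subdifferential* $\partial$ assigns to each $f\in\mathscr L$ a compact-valued, locally bounded multifunction $\partial f$. It is *symmetric* if $\partial(-f)=-\partial f$, *weakly additive* if $\partial(f+\langle v,\cdot\rangle)=\partial f+v$, and *lower extremal* if

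$$\liminf_{t\downarrow0}\,[f(x+th)-f(x)]/t\le\psi^*(h\mid\partial f(x))$$

for all $f,x,h$. Only the last property will be needed. It implies that $\partial f(x)\neq\varnothing$, and that $\nabla f(x)\in\operatorname{co}\partial f(x)$ on the set $D_f$ where $f$ is differentiable.

The Michel–Penot subdifferential $\partial^\diamond$ [10] and the Clarke subdifferential $\partial^\circ$ are lower extremal, and $\partial^\diamond f\subset\partial^\circ f$. From [3] we use the formula

$$\partial^\circ f(x)=\operatorname{co}\{\lim\nabla f(x_i):x_i\to x,\ x_i\in D_f\}\tag{1}$$

and Lebourg's theorem: for $x\ne y$, one has $f(y)-f(x)=\langle v,y-x\rangle$ for some $v\in\partial^\circ f(u)$ with $u$ in the open segment $(x,y)$.

For a unit vector $h$, write $y_i\to_hz$ if $y_i\to z$, $y_i\ne z$, and $(y_i-z)/|y_i-z|\to h$. At the point $z$, the function $f$ is called

- *$\partial$-semismooth* if $f'(z;\cdot)$ exists and $\langle v_i,h\rangle\to f'(z;h)$ whenever $y_i\to_hz$ and $v_i\in\partial f(y_i)$;
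- *$\partial$-regular* if $f'(z;\cdot)$ exists and equals $\psi^*(\cdot\mid\partial f(z))$;
- *quasidifferentiable* [13] if $f'(z;\cdot)$ exists and is sublinear.

The prefix is omitted when $\partial=\partial^\circ$. Quasidifferentiability is the same as $\partial^\diamond$-regularity [2, Proposition 5].

A multifunction $T$ is *strictly submonotone* at $z$ if

$$\liminf_{\substack{y,y'\to z,\ y\ne y'\\ v\in T(y),\ v'\in T(y')}}\frac{\langle v-v',y-y'\rangle}{|y-y'|}\ge0,$$

and *submonotone* at $z$ if this holds with $y'$ fixed at $z$. It is *WDC* at $z$ if $\limsup_{y\to_hz}\psi^*(h\mid T(y))\le\psi^*(h\mid T(z))$ for every unit vector $h$. The multifunction $\partial^\circ f$ is always WDC.

Semismoothness can be tested on gradients alone.

PROPOSITION 3. *Let $f\in\mathscr L$. Suppose that $\langle\nabla f(y_i),h\rangle\to\alpha$ whenever $y_i\to_hz$ in $D_f$. Then $\langle v_i,h\rangle\to\alpha$ whenever $y_i\to_hz$ and $v_i\in\partial^\circ f(y_i)$, and $f'(z;h)=\alpha$.*

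*Proof.* By (1), there are points $y_i^\pm\in D_f$ within $|y_i-z|/i$ of $y_i$ such that

$$\langle\nabla f(y_i^-),h\rangle-1/i\le\langle v_i,h\rangle\le\langle\nabla f(y_i^+),h\rangle+1/i.$$

This gives the first assertion, and Lebourg's theorem gives the second. ∎

Let $Y$ be a Banach space and let $F\colon\mathbb R^n\to Y$ be locally Lipschitz. We call $F$ *radially strictly differentiable* at $z$ if there is a linear map $A$ such that, for each $\varepsilon>0$,

$$\|F(y)-F(y')-A(y-y')\|\le\varepsilon|y-y'|\tag{2}$$

for all $y$ near $z$ and all $y'\in[z,y]$. Taking $y'=z$ shows that $A$ is the Fréchet derivative $F'(z)$. *Strict differentiability* requires (2) for all $y,y'$ near $z$.

The next proposition is a version of the familiar chain rules of [11, 13, 15].

PROPOSITION 4. *Let $f=\varphi\circ F$, where $\varphi\colon Y\to\mathbb R$ is continuous and convex and $F\colon\mathbb R^n\to Y$ is locally Lipschitz.*

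(a) *If $F$ is radially strictly differentiable at $z$, then $f$ is semismooth and quasidifferentiable at $z$, with $f'(z;h)=\varphi'(F(z);F'(z)h)$.*

(b) *If $F$ is strictly differentiable at $z$, then $\partial^\circ f$ is strictly submonotone at $z$.*

*Proof.* Put $A=F'(z)$, and let $L$ be a Lipschitz constant for $\varphi$ near $F(z)$. The function $p(h)=\varphi'(F(z);Ah)$ is sublinear, and

$$\varphi(F(z)+tAh+o(t))=f(z)+tp(h)+o(t)\qquad(t\downarrow0).$$

Hence $f'(z;\cdot)=p$. For $y\in D_f$ near $z$, choose a subgradient $\xi$ of $\varphi$ at $F(y)$. Then $\|\xi\|\le L$ and

$$f(y')-f(y)\ge\langle\xi,F(y')-F(y)\rangle\quad\text{for all }y'.\tag{3}$$

(a) Let $y_i=z+t_ih_i\to_hz$ in $D_f$, with $t_i=|y_i-z|$, and let $\xi_i$ be as above. Put $y'=y_i\pm\sigma h_i$ in (3) and let $\sigma\downarrow0$. By (2), $\langle\nabla f(y_i),h_i\rangle-\langle\xi_i,Ah_i\rangle\to0$. The subgradient inequality at the points

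$$F(y_i)\pm t_iAh_i=F(z)+(1\pm1)t_iAh+o(t_i)$$

gives $\pm\langle\xi_i,Ah_i\rangle\le\pm p(h)+o(1)$. Thus $\langle\nabla f(y_i),h\rangle\to p(h)$, and Proposition 3 applies.

(b) Work in a small open ball about $z$ on which (2) holds. By (3), $|\nabla f(y)-A^*\xi|\le L\varepsilon$, and so

$$f(y')-f(y)\ge\langle v,y'-y\rangle-2L\varepsilon|y'-y|$$

for $v=\nabla f(y)$. By (1), this extends to all $y$ in the ball and all $v\in\partial^\circ f(y)$. Interchange $y$ and $y'$ and add. ∎

By (a) and Lebourg's theorem, a function in $\mathscr L$ is radially strictly differentiable at $z$ exactly when it is differentiable and semismooth there. Neither strict nor ordinary differentiability can replace this notion in what follows.

EXAMPLE 5. Spingarn's function [2, Example 4] on $\mathbb R^2$ equals $0$ if $x_1\le0$, equals $x_1^2/4$ if $x_1>0$ and $|x_2|\ge x_1^2/2$, and equals $|x_2|-x_2^2/x_1^2$ otherwise. It is semismooth and quasidifferentiable, but not regular at the origin. By Theorem 2 and Proposition 4(b), it has no representation $\varphi\circ F$ with $F$ strictly differentiable there. On the other hand, $x^2\sin(1/x)$, extended by zero, is differentiable but not semismooth at $0$.

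## 3. WEAK DIRECTIONAL CLOSEDNESS AND CONVEX COMPOSITE FUNCTIONS

Call a family $\mathscr G$ of $C^1$ functions *equi-semismooth* at $z$ if

$$\sup_{g\in\mathscr G}|\langle\nabla g(y)-\nabla g(z),y-z\rangle|=o(|y-z|)\qquad(y\to z).\tag{4}$$

We also consider the stronger condition

$$\sup_{g\in\mathscr G}|\nabla g(y)-\nabla g(z)|\to0\qquad(y\to z).\tag{5}$$

The following result is proved in Sections 4 and 5.

THEOREM 6. *Let $f\colon\mathbb R^n\to\mathbb R$ be $1$-Lipschitz. There is a family $\mathscr G=\{g_{x,K}:x\in\mathbb R^n,\ K\in\mathbb N\}$ of $C^\infty$ functions with*

$$g_{x,K}\le f,\qquad g_{x,K}(x)\ge f(x)-12\cdot16^{-K},\qquad|\nabla g_{x,K}|\le385,$$

*such that* (4) *holds at every point where $f$ is semismooth and quasidifferentiable, and* (5) *holds at every point where $\partial^\circ f$ is strictly submonotone.*

For a map $F\colon\mathbb R^n\to C(S)$, write $F_s(x)=F(x)(s)$. We can now state the main result.

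THEOREM 7. *For every $f\in\mathscr L$ there are a compact metric space $S$ and a locally Lipschitz map $F\colon\mathbb R^n\to C(S)$, with $F_s\in C^\infty$ for a dense set of $s$, such that*

$$f(x)=\max_{s\in S}F_s(x)\quad\text{for all }x\in\mathbb R^n,\tag{6}$$

*and such that the following conditions are equivalent for every $z\in\mathbb R^n$ and every lower extremal subdifferential $\partial$ with $\partial f\subset\partial^\circ f$:*

(a) *$\partial f$ is WDC and submonotone at $z$;*

(b) *$f$ is $\partial$-semismooth and $\partial$-regular at $z$;*

(c) *$F$ is radially strictly differentiable at $z$, and*

$$\operatorname{co}\partial f(z)=\operatorname{co}\{\nabla F_s(z):F_s(z)=f(z)\}.$$

*The implications* (a)$\Leftrightarrow$(b)$\Rightarrow$(c) *hold without the inclusion $\partial f\subset\partial^\circ f$. Moreover, $F$ is strictly differentiable at $z$ if and only if $\partial^\circ f$ is strictly submonotone at $z$.*

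*Proof.* Let $(\theta_m)_{m\in\mathbb N}$ be a locally finite $C^\infty$ partition of unity, with $\theta_m\ge0$ supported in an open ball $U_m$. Extend $f|_{U_m}$ to a Lipschitz function on $\mathbb R^n$. Apply Theorem 6 to a positive multiple of this extension, and scale back. Let $\mathscr G_m$ consist of the resulting functions $g_{x,K}$ with $x\in U_m$.

By the Arzelà–Ascoli theorem, the closure $S_m$ of $\mathscr G_m$ under locally uniform convergence is compact and metrizable. Its pointwise maximum on $U_m$ is $f$. Put

$$S=\prod_mS_m,\qquad F_s=\sum_m\theta_ms_m\quad\text{for }s=(s_m)\in S.$$

Then $F$ is locally Lipschitz, (6) holds, and $F_s$ is smooth for $s$ in the dense set $S_0=\prod_m\mathscr G_m$. Uniformly in $s\in S_0$,

$$\nabla F_s(y)-\nabla F_s(z)=\sum_m\theta_m(z)\,[\nabla s_m(y)-\nabla s_m(z)]+O(|y-z|).$$

Hence $\{F_s:s\in S_0\}$ satisfies (4) wherever $f$ is semismooth and quasidifferentiable, and (5) wherever $\partial^\circ f$ is strictly submonotone.

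Let $\varepsilon>0$. Under (4), integration along segments gives

$$|F_s(y)-F_s(y')-\langle\nabla F_s(z),y-y'\rangle|\le\varepsilon|y-y'|\qquad(s\in S_0)$$

for $y$ near $z$ and $y'\in[z,y]$. Under (5), this holds for all $y,y'$ near $z$. The norm of $C(S)$ can be computed on $S_0$, so the quotients $[F(z+th)-F(z)]/t$ are Cauchy as $t\downarrow0$. Their limit $Ah$ equals $\langle\nabla F_s(z),h\rangle$ on $S_0$. It is therefore linear in $h$, and (2) follows.

Thus $F$ is radially strictly differentiable wherever $f$ is semismooth and quasidifferentiable. It is strictly differentiable wherever $\partial^\circ f$ is strictly submonotone. Proposition 4 with $\varphi=\max$ gives both converses. In particular, the last assertion of the theorem is proved.

Now let $\partial$ be lower extremal, and put $\sigma=\psi^*(\cdot\mid\partial f(z))$. Consider all sequences $y_i\to_hz$ and $v_i\in\partial f(y_i)$. By local boundedness and compactness of the sphere, submonotonicity at $z$ says that always $\liminf\langle v_i,h\rangle\ge\sigma(h)$. The WDC property says that always $\limsup\langle v_i,h\rangle\le\sigma(h)$. So (a) is equivalent to

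$$\langle v_i,h\rangle\to\sigma(h)\quad\text{for all such sequences}.\tag{7}$$

Clearly (b) implies (7). Conversely, (7) extends to $v_i\in\operatorname{co}\partial f(y_i)$, and hence to gradients. By Proposition 3, $f$ is then semismooth at $z$ with $f'(z;\cdot)=\sigma$. This proves (b), and also shows that $F$ is radially strictly differentiable at $z$.

Whenever $F$ has this property, Proposition 4 and the formula for the directional derivative of the maximum on $C(S)$ give

$$f'(z;h)=\max\{\langle\nabla F_s(z),h\rangle:F_s(z)=f(z)\}.$$

The gradients appearing here form a compact set. The equality in (c) is therefore equivalent to $\partial$-regularity, and (b) implies (c). Finally, (c) implies that $f$ is semismooth and $\partial$-regular at $z$. This gives (b) when $\partial f\subset\partial^\circ f$. ∎

An everywhere strictly differentiable map is $C^1$, so the representation in Theorem 1(b) is a special case. For $\partial=\partial^\diamond$ the equality in (c) is automatic, and we obtain the following description.

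COROLLARY 8. *For $f\in\mathscr L$ and any set $Z\subset\mathbb R^n$, the following are equivalent:*

(a) *$\partial^\diamond f$ is WDC and submonotone at each point of $Z$;*

(b) *$f$ is the supremum of a locally equi-Lipschitz sequence of $C^\infty$ functions that is equi-semismooth at each point of $Z$;*

(c) *$f=\varphi\circ F$, where $\varphi$ is continuous and convex on a Banach space, and $F$ is locally Lipschitz and radially strictly differentiable at each point of $Z$.*

*Proof.* For (a)$\Rightarrow$(b), use a countable dense subset of $S_0$ in the preceding proof. Given a sequence $(g_i)$ as in (b), define $F(x)=(g_i(x)-g_i(0))_i\in\ell^\infty$ and $\varphi(u)=\sup_i(u_i+g_i(0))$. Integrating (4) gives (c). Proposition 4 and Theorem 7 give (c)$\Rightarrow$(a). ∎

## 4. THE CONSTRUCTION OF THE MINORANTS

From now on $f$ is $1$-Lipschitz. As in Whitney's extension method [16], we glue together affine functions attached to different scales. We first choose their slopes and then the cutoffs.

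Let $\mathscr K$ be the set of $1$-Lipschitz functions on $\mathbb R^n$ that vanish at $0$. It is compact for the norm

$$\|G\|=\sup_a\frac{|G(a)|}{1+|a|^2},$$

and convergence in $\mathscr K$ is locally uniform convergence. For $k\in\mathbb Z$ put $t_k=16^{-k}$, and define $f_{y,k}\in\mathscr K$ by

$$f_{y,k}(a)=[f(y+t_ka)-f(y)]/t_k.$$

Let $c_k(x)$ be the distance from $f_{x,k}$ to the convex members of $\mathscr K$. Put $\rho_x(k,k)=0$ and, for $l<k$,

$$\rho_x(l,k)=\rho_x(k,l)=\max_{l\le l'\le k'\le k}\max\{c_{k'}(x),\ \|(f_{x,k'}-f_{x,l'})^+\|\}.$$

This quantity increases with the interval $[l,k]$ and is subadditive on adjacent intervals, so it is a pseudometric on $\mathbb Z$. It vanishes when $f$ is convex.

LEMMA 9. *There are vectors $w_k(x)\in B$, for $k\in\mathbb Z$ and $x\in\mathbb R^n$, with the following properties for all sequences $x_i,k_i,l_i$.*

(a) *If $f_{x_i,k_i}\to G$ and $G$ is convex, then every cluster point of $w_{k_i}(x_i)$ is a subgradient of $G$ at $0$.*

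(b) *If $f_{x_i,k_i}\to G$ and $G(a+sh)=G(a)+s\alpha$ for all $a\in\mathbb R^n$ and $s\in\mathbb R$, then $\langle w_{k_i}(x_i),h\rangle\to\alpha$.*

(c) *If $\rho_{x_i}(l_i,k_i)\to0$, then $w_{k_i}(x_i)-w_{l_i}(x_i)\to0$.*

*Proof.* Fix $x$, suppress it from the notation, and write $G_k=f_{x,k}$. All constants and moduli below are independent of $x$. For $v\in B$ put

$$\Lambda_k(v)=\sup_a\frac{\langle v,a\rangle-G_k(a)}{1+|a|^2}.$$

This function is convex and $\frac12$-Lipschitz, has values in $[0,1]$, and satisfies

$$\Lambda_l\le\Lambda_k+\rho(l,k)\qquad(l\le k).\tag{8}$$

*Step 1: two estimates.* Let $G\in\mathscr K$ be convex with $\|G_l-G\|=c_l$. The convex functions $G^{(m)}(a)=16^mG(16^{-m}a)$ decrease with $m\ge0$, and $\|G_{l+m}-G^{(m)}\|\le16^mc_l$. Hence

$$\rho(l,l+m)\le2\cdot16^mc_l.\tag{9}$$

We also claim that for each $v\in B$ there is $v'\in B$ with

$$|v'-v|\le\mu:=2\Lambda_{l+m}(v)+2\cdot16^mc_l,\qquad\Lambda_l(v')\le c_l+2\cdot16^{-m}.\tag{10}$$

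The argument is of Brøndsted–Rockafellar type [1]. The function $G^{(m)}(a)-\langle v,a\rangle+\mu|a|$ vanishes at $0$ and is nonnegative on the unit sphere. It therefore attains its minimum over $B$ at an interior point $a_0$. So $G$ has a subgradient $v'$ at $e=16^{-m}a_0$ with $|v'-v|\le\mu$. Since $v'\in B$ and $\langle v',a\rangle\le G(a)+2|e|$ for all $a$, (10) follows.

*Step 2: successive approximations.* We construct numbers $r_j\downarrow0$, increasing functions $\omega_j$ with $\omega_j(0+)=0$, and vectors $v_k^j\in B$ such that

1. $\Lambda_l(v_k^j)\le2^{-j}$ if $c_k\le r_j$ and $\rho(k,l)\le r_j$;
2. $|v_k^j-v_l^j|\le\omega_j(\rho(k,l))$;
3. $|v_k^{j+1}-v_k^j|\le4\cdot2^{-j}$ if $c_k\le r_{j+1}$.

Start with $r_0=1$ and $v_k^0=0$. Given stage $j$, let $\varepsilon=2^{-j}$, and choose $m$ and then $R>0$ so that

$$2\cdot16^{-m}+3R\le\varepsilon^2/40,\qquad3\cdot16^mR\le\min\{r_j,\varepsilon\}.$$

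Put $r_{j+1}=\varepsilon R/4$ and

$$\Phi_k(v)=\sup_l\{\Lambda_l(v)-\rho(k,l)/R\}\ge0.$$

Let $v_k^{j+1}$ minimize $40\Phi_k(v)+|v-v_k^j|^2$ over $B$. The objective functions for $k$ and $l$ differ on $B$ by at most $40\rho(k,l)/R+4|v_k^j-v_l^j|$. By strong convexity, $|v_k^{j+1}-v_l^{j+1}|^2$ is at most twice this number. This gives property 2 at stage $j+1$.

Suppose that $c_k\le r_{j+1}$, and let $I=\{l:\rho(k,l)\le R\}$. For $l\in I$ we have $c_l\le R$, so (9) gives $\rho(k,l+m)\le r_j$. By property 1, $\Lambda_{l+m}(v_k^j)\le\varepsilon$. Now (10) and (8) provide $v'\in B$ with

$$|v'-v_k^j|\le3\varepsilon,\qquad\Lambda_{l'}(v')\le3R+2\cdot16^{-m}\le\varepsilon^2/40\quad(l'\in I,\ l'\le l).$$

Take $l=\max I$ or, if $I$ has no largest element, take a cluster point of the vectors $v'$ as $l\to\infty$. The resulting $v'$ satisfies these bounds for all $l'\in I$. The terms of $\Phi_k$ with index outside $I$ are negative, so $\Phi_k(v')\le\varepsilon^2/40$. Consequently,

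$$40\Phi_k(v_k^{j+1})+|v_k^{j+1}-v_k^j|^2\le10\varepsilon^2.$$

This gives property 3. It also gives $\Lambda_l(v_k^{j+1})\le\varepsilon/4+\rho(k,l)/R$, which implies property 1 at stage $j+1$.

Let $J=\sup\{j:c_k\le r_j\}$. Put $v_k=v_k^J$, understood as a limit if $J=\infty$. If $c_k\le r_j$, then $|v_k-v_k^j|\le8\cdot2^{-j}$. Since $c_k,c_l\le\rho(k,l)$ for $k\ne l$, we obtain

$$\begin{aligned}\Lambda_k(v_k)&\le5\cdot2^{-j}&&\text{if }c_k\le r_j,\\ |v_k-v_l|&\le16\cdot2^{-j}+\omega_j(\rho(k,l))&&\text{if }\rho(k,l)\le r_j.\end{aligned}\tag{11}$$

*Step 3: a proximal correction.* Let $e_k$ minimize $G_k(e)-\langle v_k,e\rangle+|e|^2/2$ over $\mathbb R^n$, and put $w_k=v_k-e_k$. Comparison with $e=0$ gives $|e_k|\le4$, and then $|e_k|^2\le34\Lambda_k(v_k)$. Together with (11), this proves (a) and (c). Minimality also gives

$$G_k(e_k+a)-G_k(e_k)\ge\langle w_k,a\rangle-|a|^2/2\quad\text{for all }a,$$

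so $w_k\in B$. In the situation of (b), it follows that each cluster point $w$ satisfies $s\alpha\ge s\langle w,h\rangle-s^2|h|^2/2$ for all real $s$. Hence $\langle w,h\rangle=\alpha$. ∎

We turn to the cutoffs. Fix $x$, write $w_k=w_k(x)$, and put

$$\ell_k(y)=f(x)+\langle w_k,y-x\rangle,\qquad q_k=f-\ell_k.$$

The function $q_k$ is $2$-Lipschitz and vanishes at $x$. For integers $j\ge0$ define

$$\begin{aligned}d_{k,j}(u)&=t_k^{-1}\max_{|a|\le4^j}|q_k(u+t_ka)-q_k(x+t_ka)|,\\ N_{k,j}(y)&=\min_u\{2^{-j}|y-u|/t_k+2^jd_{k,j}(u)\},\\ M_k(y)&=\sup_{m,j\ge0}8^mN_{k-m,j}(y).\end{aligned}$$

The function $M_k$ replaces the normalized distance $|y-x|/t_k$. It measures how far $y$ is from points near which $q_k$ looks as it does near $x$.

The term with index $(m,j)$ is nonnegative, vanishes at $x$, and has Lipschitz constant $2^{-m-j}/t_k$. Therefore

$$M_k(x)=0,\qquad M_k\text{ is }t_k^{-1}\text{-Lipschitz},\qquad M_{k+1}\ge8M_k.\tag{12}$$

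Suppose that $M_k(y)\le\nu$, and let $u$ attain the minimum in $N_{k,j}(y)$. Then $d_{k,j}(u)\le\nu2^{-j}$, and

$$|y-u|\le\nu2^jt_k,\qquad|q_k(u)|\le\nu2^{-j}t_k,\qquad|f_{u,k}-f_{x,k}|\le2\nu2^{-j}\ \text{ on }4^jB.\tag{13}$$

The case $j=0$ gives $|q_k(y)|\le3\nu t_k$. If $2^j\ge\nu$, we may take $a=(y-u)/t_k$ in the definition of $d_{k,j}(u)$, which gives

$$q_k(y)/t_k\ge\min_{|a|\le4^j}\{f_{x,k}(a)-\langle w_k,a\rangle\}-\nu2^{-j}.\tag{14}$$

Put

$$\lambda_k=\sup\{-q_k(y)/t_k:M_k(y)\le4\}\in[0,12],\qquad A_k=\ell_k-\lambda_kt_k.$$

Then

$$0\le f-A_k\le24t_k\quad\text{on }\{M_k\le4\}.\tag{15}$$

Let $\eta$ equal $1$ on $(-\infty,2]$, equal $0$ on $[3,\infty)$, and be affine on $[2,3]$. Let $\kappa\ge0$ be a $C^\infty$ function with support in $B$ and integral $1$. Define

$$\chi_k(y)=\int\eta(M_k(y-t_ka))\,\kappa(a)\,da.$$

This is a smooth function with values in $[0,1]$. It equals $1$ on $\{M_k\le1\}$ and $0$ on $\{M_k\ge4\}$. Moreover, $|\nabla\chi_k|\le1/t_k$ and $|\nabla^2\chi_k|\le C/t_k^2$, where $C$ denotes constants depending only on $n$. Finally, put

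$$g=g_{x,K}=\sum_{k<K}(\chi_k-\chi_{k+1})A_k+\chi_KA_K.$$

The *level* of a point $y$ is the largest $k\le K$ with $M_k(y)\le4$. It exists because $M_k(y)\le|y-x|/t_k$. If $y$ has level $k$, then (12) shows that, in a neighborhood of $y$, all cutoffs of index less than $k$ equal $1$, and those of index in $(k,K]$ vanish. Thus $g=A_{k-1}+\chi_k(A_k-A_{k-1})$ near $y$. In particular, $g$ is smooth and

$$\nabla g(y)=(1-\chi_k(y))w_{k-1}+\chi_k(y)w_k+(A_k-A_{k-1})(y)\,\nabla\chi_k(y).\tag{16}$$

By (15), $g(y)\le f(y)$ and $|(A_k-A_{k-1})(y)|\le384t_k$. Hence $|\nabla g(y)|\le385$ and $|\nabla^2g(y)|\le C/t_k$. Also $g(x)=f(x)-\lambda_Kt_K$. The three inequalities in Theorem 6 are proved.

If $y$ has level $k$, then every point within $t_{k+1}$ of $y$ has level at most $k+1$. This is clear if $K\le k+1$. Otherwise $M_{k+2}(y)>32$, so $M_{k+2}>16$ at all such points. Consequently,

$$|\nabla g(y')-\nabla g(y)|\le C|y'-y|/t_k\quad\text{if }y\text{ has level }k\text{ and }|y'-y|\le t_{k+1}.\tag{17}$$

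## 5. THE EQUI-SEMISMOOTHNESS OF THE MINORANTS

It remains to prove (4) and (5). Fix $z$. We argue with sequences: $x$, $K$, $g=g_{x,K}$, $y$, and the levels depend on an index $i$, which is suppressed. Limits and the symbols $O$ and $o$ refer to $i\to\infty$, and we pass to subsequences when convenient. The points $x$ need not converge to $z$. Information is transferred from $y$ to $x$ by the following lemma.

LEMMA 10. (a) *If $M_k(y)\le4$ and $f_{x,k}\to G$, then $G$ lies in the closure of the set of subsequential limits of sequences $f_{u,k}$ with $u-y=O(t_k)$.*

(b) *If $M_k(y)\to0$, then $f_{x,k}-f_{y,k}\to0$.*

*Proof.* Fix $j$ and choose $u$ as in (13). In case (a), each subsequential limit of $f_{u,k}$ is within $8\cdot2^{-j}$ of $G$ on $4^jB$. In case (b), $u-y=o(t_k)$, so both $f_{u,k}-f_{y,k}$ and $f_{u,k}-f_{x,k}$ tend to $0$ uniformly on $4^jB$. As $j$ is arbitrary, the assertions follow. ∎

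We first treat the levels at which $f$ looks convex.

LEMMA 11. *Let $y\to z$, and suppose that the level $k$ of $y$ tends to infinity. Assume that either*

(I) *$f$ is quasidifferentiable at $z$ and $y-z=O(t_k)$, or*

(II) *$\partial^\circ f$ is strictly submonotone at $z$.*

*Then $\nabla g(y)-w_l\to0$ for every sequence $l\le k$ with $l\to\infty$.*

*Proof.* Consider sequences $l\le m\le k$ with $l\to\infty$, and points $u$ with $u-y=O(t_m)$. Suppose that $f_{u,m}\to H$ and $f_{y,l}\to H'$. We claim that

$$H\text{ is convex},\qquad\text{and }H\le H'\text{ if }m-l\to\infty.\tag{18}$$

In case (I), let $p=f'(z;\cdot)$ and assume that $(u-z)/t_m\to e$. Since $f_{z,m}\to p$, we have $H=p(e+\cdot)-p(e)$. This function is convex and at most $p$. If $m-l\to\infty$, then $y-z=o(t_l)$, so $H'=p$.

In case (II), we use the approximate convexity of $f$ (compare [5]). Let $\varepsilon>0$ and $0<s<1$, and let $b$ and $b+a$ be distinct points close to $z$. Lebourg's theorem gives

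$$f(b+sa)-f(b)=s\langle v,a\rangle,\qquad f(b+a)-f(b+sa)=(1-s)\langle v',a\rangle,$$

where $v,v'$ are Clarke subgradients at interior points of the two segments. By strict submonotonicity, $\langle v'-v,a\rangle\ge-\varepsilon|a|$. Hence

$$[f(b+sa)-f(b)]/s\le f(b+a)-f(b)+\varepsilon|a|.$$

Rescaling this inequality shows that $H$ is convex. Taking $b=u$ and $s=t_m/t_l$ shows that $f_{u,m}\le f_{u,l}+o(1)$ on bounded sets. If $m-l\to\infty$, then $f_{u,l}-f_{y,l}\to0$. This proves (18).

Now suppose that $f_{x,m}\to G$ and $f_{x,l}\to G'$. By (18) and Lemma 10(a), both $G$ and $G'$ are convex. If $m-l$ is constant, then $G(a)=16^{m-l}G'(16^{l-m}a)\le G'(a)$. If $m-l\to\infty$, then $M_l(y)\to0$ by (12), so $G'=H'$ by Lemma 10(b). Then (18) and Lemma 10(a) again give $G\le G'$.

Apply these conclusions to the pair of indices attaining the maximum in $\rho_x(l,k)$. By compactness of $\mathscr K$, we get $\rho_x(l,k)\to0$. Lemma 9(c) yields

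$$w_k-w_l\to0,\qquad\text{and in particular}\quad w_k-w_{k-1}\to0.\tag{19}$$

In view of (16), it remains to show that $(A_k-A_{k-1})(y)=o(t_k)$. Let $k'$ be $k$ or $k-1$. All subsequential limits of $f_{x,k'}$ are convex. By Lemma 9(a), the minimum in (14) at index $k'$ therefore tends to $0$ for each fixed $j$. It follows that

$$\liminf q_{k'}(u)/t_k\ge0\quad\text{for every sequence }u\text{ with }M_{k'}(u)\text{ bounded}.\tag{20}$$

In particular, $\lambda_k\to0$ and $\lambda_{k-1}\to0$.

Let $k''$ be the other of the two indices. Fix $j$, and choose $u$ as in (13) for $y$, $k'$, and $j$. Since $u-y=O(t_k)$, the sequence $M_{k''}(u)$ is bounded. By (13) and (20),

$$\limsup\,(q_{k'}-q_{k''})(u)/t_k\le64\cdot2^{-j}.$$

The function $q_{k'}-q_{k''}$ is affine, and its gradient tends to $0$ by (19). So the same bound holds with $y$ in place of $u$. Let $j\to\infty$, and then interchange $k'$ and $k''$. This gives $(\ell_k-\ell_{k-1})(y)=o(t_k)$, which completes the proof. ∎

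At levels much finer than $|y-z|$, the last term of (16) need not be small. However, the choice of $M_k$ makes its component along $y-z$ small.

LEMMA 12. *Let $f$ be semismooth at $z$, let $y\to_hz$, and suppose that the level $k$ of $y$ satisfies $t_k=o(|y-z|)$. Then $\langle\nabla g(y),h\rangle\to f'(z;h)$.*

*Proof.* Put $\alpha=f'(z;h)$. Every sequence within $O(t_k)$ of $y$ also converges to $z$ in the direction $h$. Semismoothness and Lebourg's theorem give

$$f(u+st_kh)-f(u)=st_k\alpha+o(t_k),\tag{21}$$

uniformly for $s$ and $(u-y)/t_k$ in bounded sets.

Fix an integer $m\ge0$. By (21) and Lemma 10(a), every subsequential limit $G$ of $f_{x,k-m}$ satisfies $G(a+sh)=G(a)+s\alpha$. Lemma 9(b) gives

$$\langle w_{k-m},h\rangle\to\alpha.\tag{22}$$

Hence $q_{k-m}(u+st_kh)-q_{k-m}(u)=o(t_k)$, with the same uniformity as in (21). For fixed $j$ and $s$ it follows that

$$d_{k-m,j}(u+st_kh)-d_{k-m,j}(u)\to0\quad\text{whenever }u-y=O(t_k).$$

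Let $y'-y=O(t_k)$. Then $M_{k-m}(y')$ is bounded, so a minimizer $u$ for $N_{k-m,j}(y')$ satisfies $u-y=O(t_k)$. Using $u+st_kh$ as a competitor gives

$$N_{k-m,j}(y'+st_kh)\le N_{k-m,j}(y')+o(1).$$

The reverse inequality follows on replacing $y'$ by $y'+st_kh$ and $s$ by $-s$.

For any $J$, the terms of $M_k$ with $m+j\ge J$ change by at most $2^{-J}|s|$ under this translation, and only finitely many terms remain. Therefore

$$M_k(y'+st_kh)-M_k(y')\to0.$$

Thus every subsequential limit of the bounded $1$-Lipschitz functions $a\mapsto\eta(M_k(y-t_ka))$ is constant in the direction $h$. Consequently,

$$t_k\langle\nabla\chi_k(y),h\rangle=\int\eta(M_k(y-t_ka))\,\langle\nabla\kappa(a),h\rangle\,da\to0.$$

Since $|(A_k-A_{k-1})(y)|\le384t_k$, the lemma follows from (16) and from (22) with $m=0,1$. ∎

*Proof of Theorem 6.* Suppose that $f$ is semismooth and quasidifferentiable at $z$, or that (II) holds. Take arbitrary sequences $g\in\mathscr G$ and $y\to_hz$. The gradients are uniformly bounded. So for (4) it suffices to find a subsequence along which $\langle\nabla g(y)-\nabla g(z),h\rangle\to0$. For (5) it suffices to find, under (II), a subsequence along which $\nabla g(y)-\nabla g(z)\to0$.

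Let $r=|y-z|$, and let $k$ and $k'$ be the levels of $y$ and $z$. If $r/\max\{t_k,t_{k'}\}\to0$ along a subsequence, then (17) gives $\nabla g(y)-\nabla g(z)\to0$.

Otherwise $t_k$ and $t_{k'}$ are $O(r)$. Choose $l\le\min\{k,k'\}$ so that $t_l/r$ stays between two positive constants. Then $l,k,k'\to\infty$. Lemma 11, applied to the constant sequence $z$, gives

$$\nabla g(z)-w_l\to0.\tag{23}$$

If (II) holds, or if $k-l$ is bounded along a subsequence, then Lemma 11 applies to $y$ as well. Again $\nabla g(y)-\nabla g(z)\to0$. In particular, (5) is proved.

There remains the case in which $f$ is semismooth and quasidifferentiable at $z$ and $k-l\to\infty$. Let $p=f'(z;\cdot)$. By Lemma 12, $\langle\nabla g(y),h\rangle\to p(h)$. We may assume that $(y-z)/t_l\to\tau h$ with $\tau>0$, and that $w_l\to w$. Since $M_l(y)\to0$, Lemma 10(b) gives

$$f_{x,l}\to p(\tau h+\cdot)-p(\tau h).$$

By Lemma 9(a), $w$ is a subgradient of this function at $0$. Testing at $\pm\tau h$ gives $\langle w,h\rangle=p(h)$. By (23), $\langle\nabla g(z),h\rangle\to p(h)$ as well, and (4) follows. ∎

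*Remark.* The proof uses the finite dimensionality of the domain throughout, and we make no claim for functions on general Banach spaces. The target space $C(S)$ is usually infinite dimensional. We have not determined which other spaces may be used in Corollary 8(c), or whether an order of semismoothness of $f$ can be preserved in (4).
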